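# Memoryless Common Descent for K Clients Needs K−1 Sign Tests or Roots, and K−1 Suffice at Gradient Corank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Common descent methods for federated learning (FL) update the global model so that no client's loss increases. AdaFed replaces the quadratic program behind these methods with a closed-form direction, assuming that the $K$ client gradients are linearly independent. We determine how simple such a formula can be if it is to converge to a Pareto-optimal model. We consider deterministic, memoryless rules that combine the gradients by applying arithmetic, roots and sign tests to their Gram matrix and to continuous features of the losses.

Every common descent rule with at most $K-2$ sign tests and roots fails on an open set of strongly convex problems. From a set of initial models of positive measure, it stays away from Pareto-stationarity under all step sizes that harm no client, although the gradients remain independent in every round. This covers AdaFed and, for $K\ge3$, ConFIG and IMTL-G.

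We then give BalFed, which adds one pass with $K-1$ sign tests to AdaFed. Under the same independence assumption, it converges for smooth positive losses whose initial sublevel set is compact and has gradient rank at least $K-1$ throughout. The rank condition is generic when the model has at least $2K-3$ parameters.

## 1 Introduction

In FL, a server trains one model from the updates of $K$ clients (McMahan et al., 2017). Averaging the updates can raise some clients' losses. One remedy is to move along a direction in which all losses decrease. The usual way to find it is the multiple gradient descent algorithm (MGDA), which solves a quadratic program in every round (Désidéri, 2012a; Hu et al., 2022).

Hamidi & Yang (2024) observed that a model normally has many more parameters than there are clients, so the gradients can be expected to be linearly independent. The server can then prescribe each client's rate of decrease and solve for the direction. Their method, AdaFed, makes the rates proportional to a power of the losses. They present it as a closed-form method that converges to a Pareto-stationary point.

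However, independence in every round does not prevent dependence in the limit. A linear relation among the gradients certifies Pareto-stationarity only when its coefficients do not have opposite signs. AdaFed also halts at relations with mixed signs, where every client could still improve. We ask whether another formula avoids this, and what such a formula must contain.

Our contributions are the following.

- **A lower bound.** A deterministic, memoryless common descent rule based on the Gram matrix needs at least $K-1$ sign tests or roots, however much arithmetic it uses. With fewer, it can be trapped under all step sizes that harm no client. Every loss can stay above $1$ while some model has every loss below $\varepsilon$ (Theorem 4.5).
- **Failure with almost no heterogeneity.** For $K\ge3$, rules without sign tests whose only roots are the gradient norms fail in this way on nearly identical spherical quadratics. AdaFed and ConFIG are such rules.
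- **A matching rule.** BalFed uses $K-1$ sign tests and the same order of arithmetic as AdaFed. Assume smooth positive losses, independent gradients at the iterates, and gradient rank at least $K-1$ on a compact initial sublevel set. Then it approaches Pareto-stationarity at rate $O(T^{-1/2})$, and its Pareto gap decreases linearly under strong convexity (Theorem 5.2). Under this rank condition the threshold $K-1$ is exact (Corollary 5.3).

## 2 Related Works

Common descent rules fall into two families. The first solves an inner optimization problem. It includes MGDA (Fliege & Svaiter, 2000; Désidéri, 2012a), whose rates were established by Fliege et al. (2019), and UPGrad (Quinton & Rey, 2024). Hu et al. (2026) unify these guarantees: a non-conflicting direction in the convex hull of the gradients gives the rate $O(T^{-1/2})$. Sampaio (2025) proves lower bounds on the number of oracle calls. These works do not give lower bounds on the computation needed to form a direction.

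The second family prescribes the directional derivatives and solves a linear system. It includes the Gram–Schmidt variants of Désidéri (2012b), IMTL-G (Liu et al., 2021), AdaFed, and ConFIG (Liu et al., 2025). Désidéri already notes that an exact dependence calls for an inspection of signs. A related failure is known for line-search Newton methods, which can converge to singular non-stationary points (Powell, 1970; Byrd et al., 2004). Those results concern particular iterations. Ours applies to every rule below the threshold, on runs that never meet an exact dependence.

Our counting argument descends from Rabin's (1972) theorem that verifying $n$ independent linear inequalities takes $n$ tests. We use the form of that argument suggested by fans of orderings in real algebraic geometry (see Montaña et al., 1994; Andradas et al., 1996). Rabin's theorem does not directly apply here, because a rule is not asked to decide anything. For independent gradients, a common descent direction always exists and can be found without a test. What we add is that *convergence* forces the tests, and that the same number suffices. To our knowledge, neither statement was known.

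Our algorithm chooses signs greedily, in the spirit of the condition estimator of Cline et al. (1979). The genericity of our rank condition is known (see Hamada et al., 2020).

## 3 Notation and Preliminaries

### 3.1 Notation

Throughout, $d\ge K\ge2$, and the losses $f=(f_1,\dots,f_K)$ map $\mathbb R^d$ to $(0,\infty)^K$. Write
$$g_k=\nabla f_k(\theta),\qquad G=[g_1,\dots,g_K],\qquad M=G^\top G .$$
Inequalities between vectors are entrywise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The standard basis vectors are $e_k$, the all-ones vector is $\mathbf 1$, and the probability simplex is $\Delta$. All clients participate and send exact gradients.

### 3.2 Preliminaries and Definitions

Let $\chi(\theta)=\min_{\lambda\in\Delta}\|G\lambda\|$. A model is *Pareto-stationary* if $\chi(\theta)=0$. For strongly convex losses, this is equivalent to Pareto-optimality.

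**Definition 3.1 (rule and cost).** A *rule* consists of a continuous feature map $\Phi:(0,\infty)^K\to\mathbb R^p$ and a finite computation tree. The inputs of the tree are the entries of $M$ and $\Phi(f)$, together with real constants. Each node does one of the following:

- performs $+$, $-$, $\times$ or $\div$;
- takes the nonnegative $q$-th root of a nonnegative number, for an integer $q\ge2$;
- branches on the sign of a number.

A leaf outputs $\lambda\in\mathbb R^K$. The direction is $\mathfrak d=G\lambda$, and the *rates* are $r=G^\top\mathfrak d=M\lambda$. For every $M\succ0$ and $f>0$, the computation must be defined and must satisfy
$$r\ge0,\qquad r\neq0. \tag{I}$$
The *cost* is the largest number of sign tests and roots on a path. The $K$ norms $\sqrt{M_{kk}}$ are together charged only once.

An absolute value or a maximum of two numbers costs one. Loss weights such as $f_k^\gamma$ or $e^{f_k}$ are free. Rescaling the direction by a positive factor can be left to the step size. Dependence on the gradients through $M$ is standard for gradient aggregators (Quinton & Rey, 2024).

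- **AdaFed.** Put $w_k=f_k^\gamma$. The AdaFed direction is the nonzero vector in the span of the gradients with $g_k\cdot\mathfrak d=w_k\|\mathfrak d\|^2$ for all $k$ (Hamidi & Yang, 2024, proofs of Theorems 4.1 and 5.1). Hence $\lambda=M^{-1}w/(w^\top M^{-1}w)$, and the cost is $0$.
- **ConFIG and IMTL-G.** Up to a scalar factor, both use $\lambda=M^{-1}(\|g_1\|,\dots,\|g_K\|)^\top$. This rule has cost $1$.

**Definition 3.2 (harmless steps and traps).** A step $\theta'=\theta-\eta\mathfrak d$ with $\eta\ge0$ is *harmless* if $f(\theta')\le f(\theta)$. A point is *regular* if its $K$ gradients are linearly independent. A nonempty open set $\mathcal O$ is a *trap* if

1. $\inf_{\mathcal O}\chi>0$;
2. almost every point of $\mathcal O$ is regular;
3. every harmless step from a regular point of $\mathcal O$ ends at a regular point of $\mathcal O$.

The step sizes in Theorem 5.1 of Hamidi & Yang (2024) are harmless, as are those of any line search that decreases all losses. A trap defeats all of them.

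We use the following standard facts.

- Real closed fields admit quantifier elimination. In particular, a first-order statement with real parameters holds in $\mathbb R$ if and only if it holds in a real closed extension (Bochnak et al., 1998).
- Hahn series with real coefficients and exponents in a divisible ordered abelian group form a real closed field (Alling, 1987).
- If a subset of a product of open Euclidean sets is meager, then its sections are meager outside a meager set of parameters. This is the Kuratowski–Ulam theorem (Kechris, 1995).

## 4 Motivation and Methodology

Section 4.1 exhibits the failure for AdaFed. Section 4.2 extends it to every rule of cost at most $K-2$.

### 4.1 Motivation

On $\mathbb R^2$, consider
$$f_k(x,y)=3-kx+\tfrac12(x^2+y^2),\qquad k=1,2 .$$
These losses are positive and strongly convex, and their Pareto set is $[1,2]\times\{0\}$.

At $(0,y)$ with $y\ne0$, the losses are equal and the gradients $(-1,y)$ and $(-2,y)$ are independent. For every $\gamma\ge0$, the AdaFed direction is $(0,y)/f_1^\gamma$. With $\eta_t=1/(t+2)$, the iterates remain regular and converge to the origin, and $\mathfrak d_t\to0$. The limiting losses are $(3,3)$, whereas the model $(1,0)$ has losses $(2.5,1.5)$.

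Thus a vanishing AdaFed direction does not imply Pareto-stationarity. The example also contradicts Theorem 5.5 of Hamidi & Yang (2024), when its Lipschitz assumption is read on a bounded region, as strong convexity requires.

The cause is the relation $2g_1-g_2=0$ at the origin. Nearby, the vector $2g_1-g_2$ is short. Unless the rates nearly satisfy $2r_1=r_2$, a very long direction is needed to produce them, and curvature then permits almost no progress. A rule must therefore adapt its rates to relations with mixed signs. By (I), it cannot do so for relations with positive signs. We show that a cheap rule cannot treat the two cases differently.

### 4.2 Methodology

#### 4.2.1 Phase 1, finding a Gram matrix at which the rule stalls

Let $n=K-1$. Let $\mathcal B$ be the set of pairs $b=(A,x)$, where $A$ is an $n\times n$ positive definite matrix and $x\in\mathbb R^n$. Define
$$M(b,\delta)=\begin{pmatrix}A&-Ax\\-x^\top A&x^\top Ax+\delta\end{pmatrix},\qquad v(b)=\binom{x}{1}.$$
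The pairs $(b,\delta)$ with $\delta\ge0$ are continuous coordinates on the Gram matrices whose first $n$ vectors are independent. We have $M(b,\delta)\succ0$ exactly when $\delta>0$. The kernel of $M(b,0)$ is spanned by $v(b)$, so $M(b,0)$ describes a Pareto-stationary configuration exactly when $x\ge0$.

Fix a rule and a loss vector $f$, and let $r(b,\delta)$ be the rates at $M(b,\delta)$. Call $b$ *stalling* if there are $c,\delta_0>0$ and a fixed sign such that
$$\pm\,v(b)\cdot r(b,\delta)\ge c\,\|r(b,\delta)\|_1\qquad\text{for all }\delta\in(0,\delta_0). \tag{1}$$
By (I), every $b$ with $x>0$ is stalling. The next two lemmas carry this property to non-stationary configurations.

**Lemma 4.1.** Let $K\ge3$, and suppose that the rule has no sign tests and no roots other than the norms. For every $f$, the stalling points contain a dense open subset of $\mathcal B$.

*Proof.* The set $\Omega=\{b:x\ne0\}$ is open, dense and connected. The norms are analytic in $(b,\delta)$ near $\Omega\times[0,\infty)$. Following the computation, we can write $r=N/D$, where the vector $N$ and the scalar $D$ are analytic there and are nonzero for $\delta>0$.

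Let $N_j(b)$ be the first Taylor coefficient of $N$ at $\delta=0$ that is not identically zero on $\Omega$. Wherever $N_j(b)\neq0$,
$$\lim_{\delta\downarrow0}\ \frac{r}{\|r\|_1}=\pm\frac{N_j(b)}{\|N_j(b)\|_1}.$$
This limit lies in $\Delta$. At such a point with $x>0$, it follows that $v(b)\cdot N_j(b)\ne0$. The analytic function $v\cdot N_j$ is therefore nonzero on a dense open subset of $\Omega$, and (1) holds on that subset. ∎

**Lemma 4.2.** Suppose that the rule has cost at most $K-2$. For every $f$, the stalling points contain a nonempty open subset of $\{b:\min_kx_k<0\}$.

The proof is in Appendix A. It runs the rule on $2^{K-1}$ inputs that differ only in the signs of $x$. Each test or root separates at most half of the remaining inputs from the all-positive one.

To control an entire run, we need (1) to hold uniformly in $b$ and $f$.

**Lemma 4.3.** Let $\mathcal U\subseteq\mathcal B$ and $\mathcal F\subseteq(0,\infty)^K$ be nonempty open sets. Suppose that for every $f\in\mathcal F$, the stalling points contain a nonempty open subset of $\mathcal U$. Then there are $\bar b\in\mathcal U$, $\bar f\in\mathcal F$, a nonzero multiple $\bar v$ of $v(\bar b)$, and an open neighborhood $\mathcal N$ of $(M(\bar b,0),\bar f)$ such that
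$$\bar v\cdot r\ge\|r\|_1\qquad\text{whenever }(M,f)\in\mathcal N\text{ and }M\succ0. \tag{2}$$

*Proof.* For a nonzero integer $j$, let $E_j$ be the set of $(b,f)\in\mathcal U\times\mathcal F$ with
$$j\,v(b)\cdot r\ge2\|r\|_1\qquad\text{for all }\delta\in(0,1/|j|).$$
By quantifier elimination, this is a semialgebraic condition on $(b,\Phi(f))$. Semialgebraic sets are countable unions of closed sets. Since $\Phi$ is continuous, so is $E_j$.

The union of the $E_j$ is the set of stalling pairs. None of its $f$-sections is meager, so it is not meager by the Kuratowski–Ulam theorem. Hence some $E_j$ has an interior point $(\bar b,\bar f)$.

Put $\bar v=j\,v(\bar b)$. Choose $\mathcal N$ so small that on it $(b,f)\in E_j$, $\delta<1/|j|$ and $\|j\,v(b)-\bar v\|_\infty\le1$. Then (2) follows. ∎

#### 4.2.2 Phase 2, turning the stall into a trap

Inequality (2) says that the rule descends on the signed combination $\varphi=\bar v\cdot f$. We give $\varphi$ a local minimum that is much flatter than the loss $f_1$.

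**Lemma 4.4.** Let $\bar v$ and $\mathcal N$ be as in Lemma 4.3. Let the losses be $C^2$, with $f_1$ being $\mu$-strongly convex, and put $\varphi=\bar v\cdot f$. Suppose that at a point $\bar\theta$ the gradients $g_1,\dots,g_{K-1}$ are independent and
$$\chi>0,\qquad(M,f)\in\mathcal N,\qquad\nabla\varphi=0,\qquad0\prec\nabla^2\varphi\prec\tfrac\mu8I .$$
Then every neighborhood of $\bar\theta$ contains a trap.

*Proof.* Near $\bar\theta$, let $P(\theta)$ be the orthogonal projector onto the orthogonal complement of $g_1,\dots,g_{K-1}$, and put $Y=P\nabla\varphi$. Then $Y=\bar v_KPg_K$ with $\bar v_K\neq0$, so $\theta$ is regular exactly when $Y(\theta)\neq0$.

We can also write $Y(\theta)=G(\theta)\tilde v(\theta)$, where $\tilde v$ is continuous and $\tilde v(\bar\theta)=\bar v$. Indeed, $\tilde v$ is obtained from $\bar v$ by subtracting the coefficients of the projection of $\nabla\varphi$ onto $g_1,\dots,g_{K-1}$.

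The map $Y$ is $C^1$, with $Y(\bar\theta)=0$ and $DY(\bar\theta)=P(\bar\theta)\nabla^2\varphi(\bar\theta)$. This derivative is nonzero because $d\ge K$. For small $\varrho>0$, the following therefore hold on the closed ball of radius $2\varrho$ about $\bar\theta$:
$$\chi>0,\quad(M,f)\in\mathcal N,\quad\|\tilde v-\bar v\|_\infty\le\tfrac12,\quad0<\|DY\|\le\tfrac\mu8,\quad0\prec\nabla^2\varphi\preceq\tfrac\mu8I .$$
Let $\varphi_*$ be the minimum of $\varphi$ on the shell $\varrho\le\|\theta-\bar\theta\|\le2\varrho$. Then $\varphi_*>\varphi(\bar\theta)$. Set
$$\mathcal O=\{\theta:\|\theta-\bar\theta\|<\varrho,\ \varphi(\theta)<\varphi_*\}.$$
Property 1 of a trap holds by compactness. Since $DY\ne0$, the zeros of $Y$ lie locally in $C^1$ hypersurfaces, which gives property 2.

For property 3, take a harmless step with $\eta>0$ from a regular $\theta\in\mathcal O$. Strong convexity of $f_1$ gives
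$$\eta\|\mathfrak d\|^2\le2r_1/\mu\le2\|r\|_1/\mu. \tag{3}$$
By (2), we have $Y\cdot\mathfrak d=\tilde v\cdot r\ge\|r\|_1/2$. Together with (3), this yields
$$\|\theta'-\theta\|=\eta\|\mathfrak d\|\le4\|Y(\theta)\|/\mu\le\varrho/2 .$$
So $\theta'$ lies in the ball, and
$$\|Y(\theta')\|\ge\|Y(\theta)\|-\tfrac\mu8\|\theta'-\theta\|\ge\tfrac12\|Y(\theta)\|>0 .$$
Thus $\theta'$ is regular. Finally, (2) and (3) give
$$\varphi(\theta')\le\varphi(\theta)-\eta\,\bar v\cdot r+\tfrac{\mu}{16}\eta^2\|\mathfrak d\|^2\le\varphi(\theta)-\tfrac78\eta\|r\|_1<\varphi_* .$$
Hence $\theta'$ is not in the shell, and $\theta'\in\mathcal O$. ∎

**Theorem 4.5 (lower bound).** Let $d\ge K\ge2$, and fix a rule of cost at most $K-2$.

(a) There are positive quadratic losses, with Hessians $a_kI\succ0$ and with $\operatorname{rank}G\ge K-1$ everywhere, for which the rule has a trap. It also has a trap for all positive $C^2$ losses that are sufficiently $C^2$-close to these on the unit ball and whose first loss is $(a_1/2)$-strongly convex.

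(b) For every $\varepsilon>0$, there are positive, strongly convex losses with Lipschitz gradients for which the rule has a trap on which every loss exceeds $1$, while some model has every loss at most $\varepsilon$.

(c) Suppose that $K\ge3$ and that the rule has no sign tests and no roots other than the norms. Then the losses in (b) can be taken to be quadratics with Hessians $a_kI$, where $|a_k-1|\le\varepsilon$, and with minimizers within $\varepsilon$ of one another.

*Proof.* By Lemma 4.2, we can apply Lemma 4.3 with $\mathcal U=\{b:\min_kx_k<0\}$ and $\mathcal F=(1,2)^K$. Choose $\bar G=[\bar g_1,\dots,\bar g_K]\in\mathbb R^{d\times K}$ with Gram matrix $M(\bar b,0)$. Its kernel is spanned by $\bar v$, which has entries of both signs. Therefore $0$ is not in the convex hull of the $\bar g_k$.

Since $\bar v$ has both signs, some $a>0$ satisfies $\bar v\cdot a=0$. Slightly increasing a coordinate with $\bar v_k>0$ gives
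$$a>0,\qquad0<\bar v\cdot a<a_1/16. \tag{4}$$
Condition (4) is preserved when $a$ is multiplied by a positive number.

(a) Let
$$f_k(\theta)=\bar f_k+\bar g_k\cdot\theta+\tfrac{a_k}2\|\theta\|^2, \tag{5}$$
with $a$ scaled up until these losses are positive. Then $\varphi(\theta)=\varphi(0)+\frac12(\bar v\cdot a)\|\theta\|^2$. Lemma 4.4 applies with $\bar\theta=0$ and $\mu=a_1/2$.

The gradient matrix is $\bar G+\theta a^\top$. If its kernel had dimension at least two, it would contain some $\lambda\ne0$ with $a\cdot\lambda=0$. Then $\bar G\lambda=0$, so $\lambda$ would be a multiple of $\bar v$, contradicting (4). This proves the rank claim.

After a small $C^2$ perturbation, $\varphi$ still has a critical point near $0$. The other conditions on $\bar\theta$ in Lemma 4.4 are open, so the lemma applies at that point.

(b) Let $\psi$ be the convolution of $\max\{0,\cdot\}$ with a smooth, even probability density supported in $[-1,1]$. Then $\psi$ is convex and nonnegative, with bounded second derivative. It vanishes on $(-\infty,-1]$ and equals the identity on $[1,\infty)$. Put
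$$f_k(\theta)=\psi(\bar f_k+\bar g_k\cdot\theta)+\tfrac{a_k}2\|\theta\|^2 .$$
These losses are positive. Near $0$ they agree with (5) and exceed $1$, so Lemma 4.4 gives the required trap for every scaling of $a$.

By separation, some $\theta^\circ$ satisfies $\bar f_k+\bar g_k\cdot\theta^\circ\le-1$ for all $k$. Scale $a$ down until $f_k(\theta^\circ)=a_k\|\theta^\circ\|^2/2\le\varepsilon$ for all $k$.

(c) For $\zeta>0$, let $\mathcal U$ be the open set of $b$ for which every entry of $M(b,0)$ differs from $2$ by less than $\zeta$. It is nonempty: take $\mathbf 1\cdot x=-1$ and $A$ close to $2\,\mathbf 1\mathbf 1^\top$. By Lemma 4.1, we can apply Lemma 4.3 with this $\mathcal U$ and with $\mathcal F=(1+\varepsilon/3,1+2\varepsilon/3)^K$.

Choose $\bar G$ as before, and use (5) with $a=\frac12\bar G^\top\bar g_1+\beta\bar v$. Then $\bar v\cdot a=\beta\|\bar v\|^2$. For small $\zeta$, we can choose $\beta>0$ so that (4) holds and $|a_k-1|<\zeta$ for all $k$. Also $\chi(0)>0$, because $\bar g_k\cdot\bar g_1>0$ for all $k$.

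As $\zeta\to0$, we have $\|\bar g_k-\bar g_1\|\to0$ and $\|\bar g_k\|^2\to2$. The minimizers $-\bar g_k/a_k$ therefore approach one another. Both $\min f_k$ and $f_k(-\bar g_1)$ equal $\bar f_k-1+o(1)$, which lies in $(0,\varepsilon)$ for small $\zeta$. Lemma 4.4 gives a trap near $0$, where every loss exceeds $1$. ∎

## 5 The BalFed algorithm

We now attain cost $K-1$. Section 4.1 shows that the rates cannot all remain proportional to $f_k^\gamma$. BalFed splits the clients into two groups and keeps this proportionality within each group. It then balances the two groups against the near-dependence of the gradients.

Fix $\gamma\ge0$, and write
$$w_k=f_k^\gamma,\qquad h_k=g_k/w_k,\qquad H=[h_1,\dots,h_K],\qquad Q=(H^\top H)^{-1}.$$
Let $\langle y,z\rangle_Q=y^\top Qz$, with norm $\|\cdot\|_Q$. For $y\in\mathbb R^K$, the vector $HQy$ has length $\|y\|_Q$, and its inner product with $h_k$ is $y_k$.

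**Algorithm 1: BalFed (one round)**

1. Collect the losses and gradients, and compute $Q$.
2. Set $\sigma_1=1$, $z_1=e_1$ and $\tau_1=1$.
3. For $k=2,\dots,K$, set $\sigma_k=1$ if $\langle e_k,z_{k-1}\rangle_Q\ge0$, and $\sigma_k=-1$ otherwise. Then set
$$z_k=z_{k-1}+\sigma_ke_k,\qquad\rho_k=\frac{\langle\sigma_ke_k,z_k\rangle_Q}{\|z_k\|_Q^2},\qquad\tau_k=(1-\rho_k)\tau_{k-1}+\rho_k\sigma_k .$$
4. Put $\tau=\tau_K$, $p=\mathbf 1-\tau\sigma$ and $m=(1-\tau^2)/2$.
5. Compute
$$\mathfrak d_A=\frac{HQ\mathbf 1}{\|\mathbf 1\|_Q^2},\qquad\mathfrak d_B=\frac{m\,HQp}{\|p\|_Q^2},$$
taking $\mathfrak d_B=0$ if $\sigma=\mathbf 1$.
6. Set $\mathfrak d=(\mathfrak d_A+\mathfrak d_B)/2$ and update $\theta\leftarrow\theta-\eta\mathfrak d$.

Here $\mathfrak d_A$ is the AdaFed direction. The only tests are the $K-1$ in line 3, since their outcomes already determine whether $\sigma=\mathbf 1$.

Let $s$ be the **second smallest** singular value of $H$. Put $\kappa=\|H\|/s$ and $\chi_H=\min_{\lambda\in\Delta}\|H\lambda\|$. The following bound does not involve the smallest singular value, which is the quantity that collapses in Section 4.1.

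**Theorem 5.1.** BalFed is a rule of cost $K-1$. At every regular point, $g_k\cdot\mathfrak d/f_k^\gamma$ is positive and depends on $k$ only through $\sigma_k$. Moreover,
$$\frac{g_k\cdot\mathfrak d}{f_k^\gamma}\ \ge\ \max\Big\{\|\mathfrak d\|^2,\ \frac{\chi_H^2}{288K^3\kappa^2}\Big\}\qquad\text{for all }k. \tag{6}$$

*Proof.* **Positivity.** By the choice of sign, $c_k:=\langle\sigma_ke_k,z_{k-1}\rangle_Q\ge0$. Hence
$$\rho_k=\frac{c_k+Q_{kk}}{\|z_{k-1}\|_Q^2+2c_k+Q_{kk}}\in(0,1).$$
So $\tau$ is a convex combination of $\sigma_1,\dots,\sigma_K$ with positive weights, and $|\tau|<1$ unless $\sigma=\mathbf 1$. We also have
$$p_k\ge1-|\tau|\ge m\ge(1-|\tau|)/2 .$$
It follows that line 5 is well defined, that $h_k\cdot\mathfrak d_A=\|\mathfrak d_A\|^2>0$, and that $h_k\cdot\mathfrak d_B\ge\|\mathfrak d_B\|^2$. Both inner products depend on $k$ only through $\sigma_k$. Thus
$$h_k\cdot\mathfrak d\ge\tfrac12\big(\|\mathfrak d_A\|^2+\|\mathfrak d_B\|^2\big)\ge\|\mathfrak d\|^2 .$$
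Write $B=\|H\|$ and $E=2K^{3/2}/s$, so that $BE=2K^{3/2}\kappa\ge2$. It remains to prove
$$\max\{\|\mathfrak d_A\|,\|\mathfrak d_B\|\}\ge\frac{\chi_H}{6BE}. \tag{7}$$

**The error of one step.** Split off the largest eigenvalue of $Q$ by writing $Q=uu^\top+R$, where $0\preceq R\preceq I/s^2$ and $\|Hu\|=1$. For every $y$,
$$|u\cdot y|\le\|y\|_Q\le|u\cdot y|+\|y\|/s. \tag{8}$$
For $k\ge2$, let $y_k=\sigma_ke_k-\rho_kz_k$. Since $\rho_k$ is a projection coefficient, $y_k$ has the least $Q$-norm among the vectors $(1-\rho)\sigma_ke_k-\rho z_{k-1}$ with $\rho\in\mathbb R$.

Choose $\rho\in[0,1]$ with $(1-\rho)|u_k|=\rho\,|u\cdot z_{k-1}|$. One of the two vectors $(1-\rho)\sigma_ke_k\pm\rho z_{k-1}$ is then orthogonal to $u$. Its entries lie in $[-1,1]$, so its $Q$-norm is at most $\sqrt K/s$ by (8). Since $c_k\ge0$, the vector with the minus sign has the smaller $Q$-norm of the two. Therefore
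$$\|y_k\|_Q\le\sqrt K/s. \tag{9}$$

**Summing the errors.** Let $p^{(k)}=e_1+\dots+e_k-\tau_kz_k$. Then $p^{(1)}=0$ and $p^{(K)}=p$. Substituting the recursions of line 3 gives
$$p^{(k)}-p^{(k-1)}=(\sigma_k-\tau_{k-1})\,y_k .$$
By (9), $\|p\|_Q\le E$.

The identities $\sigma_ke_k=\rho_kz_k+y_k$ and $z_{k-1}=(1-\rho_k)z_k-y_k$ give
$$|u_k|+|u\cdot z_{k-1}|\le|u\cdot z_k|+2|u\cdot y_k| .$$
Put $U=\|u\|_1$. Summing over $k$ and using (8) and (9), we obtain $|u\cdot\sigma|\ge U-E$.

Write $u=u^+-u^-$ in positive and negative parts. After replacing $u$ by $-u$ if necessary, $\nu:=\|u^-\|_1\le U/2$. Then
$$|\tau|\,|u\cdot\sigma|=|u\cdot\mathbf 1-u\cdot p|\le U-2\nu+E .$$
Consequently $(1-|\tau|)U\ge(1-|\tau|)|u\cdot\sigma|\ge2\nu-2E$, and so
$$m\ge(\nu-E)/U. \tag{10}$$

**Comparison with $\chi_H$.** Taking $\lambda=u^+/(U-\nu)\in\Delta$ and using $Hu^+=Hu+Hu^-$ gives
$$\chi_H\le2(1+B\nu)/U. \tag{11}$$

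If $\nu\ge2E$, then (10) gives $m\ge\nu/(2U)>0$. Hence $\sigma\ne\mathbf 1$ and $\|\mathfrak d_B\|=m/\|p\|_Q\ge\nu/(2UE)$. Since $B\nu\ge2$, (11) gives $\chi_H\le3B\nu/U\le6BE\|\mathfrak d_B\|$.

If $\nu<2E$, then (11) gives $\chi_HU\le2+4BE\le5BE$. We also have $\chi_H\le B$, and $\|\mathbf 1\|_Q\le U+E$ by (8). Hence $\chi_H/\|\mathfrak d_A\|=\chi_H\|\mathbf 1\|_Q\le6BE$.

In both cases (7) holds. ∎

### 5.1 Convergence results

Define the Pareto gap by
$$\operatorname{gap}(\theta)=\sup_{\theta'}\min_k\big(f_k(\theta)-f_k(\theta')\big).$$

**Theorem 5.2.** Let the losses be positive and $L$-smooth. Assume that

(i) the set $S=\{\theta:f(\theta)\le f(\theta_0)\}$ is compact;

(ii) $\operatorname{rank}G\ge K-1$ on $S$;

(iii) every iterate is regular.

Run BalFed with $\eta_t\in[\frac1{2L},\frac1L]\cdot\min_kf_k(\theta_t)^\gamma$. Let $\bar\kappa=\max_S\kappa$, let $w_-$ and $w_+$ be the least and greatest values of the $f_k^\gamma$ on $S$, and put
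$$C=1152\,K^3\bar\kappa^2L\,(w_+/w_-)^2 .$$
Then every step is harmless, $\chi(\theta_t)\to0$, and
$$\min_{t<T}\chi(\theta_t)^2\le\frac{C\min_kf_k(\theta_0)}{T}.$$
If the losses are also $\mu$-strongly convex, then $\theta_t$ converges to a Pareto-optimal model, and
$$\operatorname{gap}(\theta_t)\le(1-2\mu/C)^t\operatorname{gap}(\theta_0).$$

To compare the two bounds on one class of problems, call losses *admissible* if they are positive, real-analytic and strongly convex, with Lipschitz gradients. Say that a rule *solves* them if, from every regular initial model, some sequence of harmless steps through regular points converges to a Pareto-optimal model.

**Corollary 5.3 (exact threshold).** Let $d\ge K\ge2$.

(a) The least cost of a rule that solves all admissible losses with $\operatorname{rank}G\ge K-1$ everywhere is $K-1$.

(b) Suppose also that $d\ge2K-3$. The least cost of a rule that, for every admissible $f$, solves the losses $f_k(\theta)+\pi_k\cdot\theta$ for almost all sufficiently small $\pi_1,\dots,\pi_K\in\mathbb R^d$ is $K-1$.

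Both results are proved in Appendix B.

## 6 BalFed features and a comparison with MGDA

### 6.1 BalFed features

Forming the Gram matrix takes $O(dK^2)$ operations and inverting it takes $O(K^3)$. The pass in line 3 adds $O(K^2)$. BalFed therefore has the same order of arithmetic as AdaFed, and it uses the same messages.

It retains the guarantee $g_k\cdot\mathfrak d\ge f_k^\gamma\|\mathfrak d\|^2$, which AdaFed meets with equality. Within each of the two groups, the rates are exactly proportional to $f_k^\gamma$. Two groups cannot be reduced to one, because a single group forces the AdaFed direction up to scale.

### 6.2 Comparison with MGDA

The constant in Theorem 5.2 depends on $K$ and $\bar\kappa$. The corresponding guarantee for MGDA has no such factor and needs no rank condition (Fliege et al., 2019). BalFed accepts this weaker constant in exchange for a fixed sequence of operations with no inner solver. We do not claim that the factor $K^3\bar\kappa^2$ is optimal.

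## 7 Conclusion

For independent gradients, a common descent direction can be written down without a single comparison. Convergence to the Pareto set requires more. A deterministic, memoryless rule built from the Gram matrix by arithmetic, roots and sign tests needs $K-1$ tests or roots if its steps are to be harmless. BalFed attains this number when the gradients have rank at least $K-1$, which is the generic case for $d\ge2K-3$. The exact threshold without the rank condition remains open.

## Appendix A: Proof of Lemma 4.2

Fix $f$, so that the features $\Phi(f)$ are real constants. Let $J=\dim\mathcal B$.

**The inputs.** Order $\mathbb Q^{J+1}$ lexicographically, with coordinates numbered $0,\dots,J$. Let $\mathcal H$ be the real closed field of Hahn series $\sum_\alpha c_\alpha\xi^\alpha$, with real coefficients and well-ordered support in $\mathbb Q^{J+1}$.

The *leading exponent* of a nonzero series is its least exponent. The sign of the series is the sign of the corresponding coefficient. Call coordinate $0$ of the leading exponent the *order* of the series, and give the zero series order $+\infty$. Let $\mathcal H_0$ be the real closed subfield of series supported in $\{0\}\times\mathbb Q^J$.

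Let $\delta,\xi_1,\dots,\xi_J$ be the monomials whose exponents are the standard basis vectors, in that order. They are positive infinitesimals and are algebraically independent over $\mathbb R$. Moreover, $\delta$ is smaller than every positive element of $\mathcal H_0$.

For $\sigma\in\{\pm1\}^n$, define $b_\sigma=(A,x)$ as follows. Put $x_k=\sigma_k\xi_k$, and let $A-I$ be the symmetric matrix whose upper-triangular entries are $\xi_{n+1},\dots,\xi_J$. Then $M(b_\sigma,\delta)$ is positive definite over $\mathcal H$. By transfer, the rule is defined on this input and satisfies (I).

**The invariant.** We follow the computation on $M(b_{\mathbf 1},\delta)$ and maintain three objects:

- a subgroup $\Sigma\subseteq\{\pm1\}^n$;
- a subgroup $\Gamma\subseteq\mathbb Q^{J+1}$;
- a pairing $[\sigma,\alpha]\in\{\pm1\}$ on $\Sigma\times\Gamma$ that is a homomorphism in each argument.

For $\sigma\in\Sigma$, the map
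$$\iota_\sigma\Big(\sum c_\alpha\xi^\alpha\Big)=\sum[\sigma,\alpha]\,c_\alpha\xi^\alpha$$
is an automorphism of the field of series supported in $\Gamma$. It fixes $\mathbb R$ and preserves supports. The invariant is the following.

> Every value $y$ computed so far is supported in $\Gamma$. For each $\sigma\in\Sigma$, the computation on $M(b_\sigma,\delta)$ has followed the same path and has produced $\iota_\sigma(y)$ in place of $y$.

It holds initially with $\Sigma=\{\pm1\}^n$, $\Gamma=\mathbb Z^{J+1}$ and $[\sigma,\alpha]=\prod_{k=1}^n\sigma_k^{\alpha_k}$. Arithmetic preserves it, and so does a test or root applied to $0$.

**A sign test.** Suppose that $y\ne0$ is tested, and let $\alpha$ be its leading exponent. Replace $\Sigma$ by the subgroup on which $[\sigma,\alpha]=1$, which has index at most two. On this subgroup, $\iota_\sigma(y)$ and $y$ have the same sign.

**A root.** Suppose that the $q$-th root of $y>0$ is taken. Write $y=c\,\xi^\alpha(1+z)$, where $c>0$ and all exponents of $z$ are positive elements of $\Gamma$. By the binomial series,
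$$y^{1/q}=c^{1/q}\xi^{\alpha/q}(1+z)^{1/q}$$
is supported in $\Gamma'=\Gamma+\mathbb Z\alpha/q$.

Let $\ell$ be the least positive integer with $\ell\alpha/q\in\Gamma$. Replace $\Sigma$ by the subgroup on which $[\sigma,\ell\alpha/q]=1$, which again has index at most two. Extend the pairing to $\Gamma'$ by
$$[\sigma,\beta+j\alpha/q]=[\sigma,\beta]\qquad(\beta\in\Gamma,\ j\in\mathbb Z).$$
This is well defined, because in two representations of one exponent the values of $\beta$ differ by a multiple of $\ell\alpha/q$.

The series $\iota_\sigma(y^{1/q})$ has a positive leading coefficient, and its $q$-th power is $\iota_\sigma(y)$. It is therefore the root computed on the input for $\sigma$. The invariant holds with $\Gamma'$ in place of $\Gamma$.

If $\alpha=0$, the group $\Sigma$ does not shrink. This is the case for $\sqrt{M_{kk}}$ with $k\le n$. So all $K$ norms together halve $\Sigma$ at most once.

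**The surviving input.** Since the cost is at most $K-2=n-1$, the final group $\Sigma$ contains some $\sigma\ne\mathbf 1$.

At $b_{\mathbf 1}$, the vector $v$ has positive entries in $\mathcal H_0$, and $r$ is nonnegative and nonzero. Hence the order of $v\cdot r$ equals the least order of the $r_k$. The map $\iota_\sigma$ sends $v$ and $r$ to their counterparts at $b_\sigma$ and preserves orders. So the same equality holds at $b_\sigma$.

Thus $v\cdot r/\|r\|_1$ has order zero at $b_\sigma$. For a suitable sign and some positive $c\in\mathcal H_0$,
$$\pm\,v(b_\sigma)\cdot r(b_\sigma,\delta)\ge c\,\|r(b_\sigma,\delta)\|_1 .$$
Consider all positive $\delta'\in\mathcal H$ that satisfy this inequality in place of $\delta$. This set is defined with parameters in $\mathcal H_0$. By quantifier elimination, it is a finite union of points of $\mathcal H_0$ and intervals with endpoints in $\mathcal H_0\cup\{\infty\}$. It contains $\delta$, so it contains an interval $(0,\delta_0)$.

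**Returning to the reals.** We have shown that $b_\sigma$ satisfies, in $\mathcal H$, the first-order formula
$$\text{“}b\in\mathcal B,\ \ b\text{ is stalling, and }\min_kx_k<0\text{”}.$$
This formula has real parameters. It is therefore equivalent to a Boolean combination of sign conditions on finitely many nonzero real polynomials in $b$. None of these vanishes at $b_\sigma$, because the coordinates of $b_\sigma$ are algebraically independent.

Their signs at $b_\sigma$ give a system of strict inequalities that implies the formula. The system is solvable in $\mathcal H$, and hence in $\mathbb R$. Its real solutions form the required nonempty open set. ∎

## Appendix B: Convergence of BalFed

### B.1 Proof of Theorem 5.2

By (i), (ii) and continuity, $\bar\kappa$ and $w_+$ are finite and $w_->0$. Suppose that $\theta_t\in S$. Smoothness, the inequality $L\eta_t\le w_k$, and the first bound in (6) give
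$$f_k(\theta_t)-f_k(\theta_{t+1})\ge\eta_tw_k\,h_k\cdot\mathfrak d-\tfrac L2\eta_t^2\|\mathfrak d\|^2\ge\tfrac12\eta_tw_k\,h_k\cdot\mathfrak d\ge\frac{w_-^2}{4L}\,h_k\cdot\mathfrak d .$$
A convex combination of the $h_k$ is a nonnegative combination of the $g_k$ with total weight at least $1/w_+$. Hence $\chi_H\ge\chi/w_+$. The second bound in (6) now gives
$$f_k(\theta_t)-f_k(\theta_{t+1})\ge\chi(\theta_t)^2/C\qquad\text{for all }k. \tag{12}$$
So the step is harmless, and by induction all iterates lie in $S$. Summing (12) gives $\sum_t\chi(\theta_t)^2\le C\min_kf_k(\theta_0)$, which proves the first claims.

Now let the losses be $\mu$-strongly convex, and let $\lambda\in\Delta$ attain $\chi(\theta)$. Strong convexity of $\lambda\cdot f$ gives
$$\operatorname{gap}(\theta)\le\lambda\cdot f(\theta)-\min_{\theta'}\lambda\cdot f(\theta')\le\frac{\chi(\theta)^2}{2\mu}.$$
By (12), the gap decreases by at least $\chi(\theta_t)^2/C$ in round $t$. The linear rate follows.

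Every cluster point of the iterates is Pareto-stationary, so it is the unique minimizer of some convex combination of the losses. By monotonicity, all cluster points have the same loss vector. They therefore coincide, and the iterates converge. ∎

### B.2 Proof of Corollary 5.3

The quadratics in Theorem 4.5(a) are admissible and satisfy the rank condition. They keep a trap under all sufficiently small linear perturbations. This gives the lower bound in both parts.

For the upper bound in (a), strong convexity gives assumption (i) of Theorem 5.2. If $\theta_t$ is regular, then $\eta\mapsto\det M(\theta_t-\eta\mathfrak d)$ is analytic and nonzero at $0$. It has finitely many zeros in the permitted interval of step sizes. Avoiding them ensures (iii), so BalFed solves the losses.

For (b), write $\Pi=[\pi_1,\dots,\pi_K]$. Small perturbations remain admissible, and their gradient matrix is $G(\theta)+\Pi$. The $d\times K$ matrices $X$ of rank at most $K-2$ form finitely many manifolds, each of dimension at most $dK-2(d-K+2)$.

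The perturbations that violate the rank condition somewhere form the image of the locally Lipschitz map $(\theta,X)\mapsto X-G(\theta)$. Its domain has dimension at most
$$d+dK-2(d-K+2)=dK-(d-2K+4)<dK .$$
The image therefore has measure zero, and the argument for (a) applies to every other small $\Pi$. ∎

### B.3 Discussing the assumptions

- **Regularity.** Assumption (iii) of Theorem 5.2 is the independence assumption of Hamidi & Yang (2024). For analytic losses and a regular initial model, it holds almost surely if $\eta_t$ is drawn uniformly from the permitted interval. The runs in our lower bound satisfy it in every round.
- **The class of rules.** Theorem 4.5 does not cover rules that are randomized, change with the round, use momentum, or apply transcendental functions to the Gram matrix. It counts tests and roots, and is not a lower bound on running time.
- **The traps.** The hard losses depend on the rule, and we give no lower bound on the volume of a trap. In Theorem 4.5(b), the condition number of the losses grows as $\varepsilon\to0$. In Theorem 4.5(c), each loss has condition number one.
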